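# Beyond Plug-In Residuals: Statistical and Computational Limits of Importance Weights in High-Dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately residual importance weights, and the error density that defines them, can be estimated in sparse quantile regression. Let the error density be $t$-Hölder and put $\delta_n=s\log p/n$. For $s\le p^{1/2-c}$ and every $L_q$ loss with $2\le q\le\infty$, the minimax rate is the usual one-dimensional rate plus $\delta_n^{\theta}$ for the density, and plus $\delta_n^{\theta\wedge 1/2}$ for the weights. The exponent $\theta$ is explicit and changes form at $t=1/2$, $1$ and $2$. The upper and lower bounds agree up to constants. The B-spline plug-in estimator attains both rates when $t\ge1$. For $t<1$ we attain them by a minimum distance refinement, which can be faster by a power of $n$. We then show that, if worst-case lattice problems are hard, no polynomial-time estimator can realize this gain when $s$ and $p$ grow polynomially. Thus the weights can be computationally hard to learn at the optimal rate, although they involve only a bounded one-dimensional density.

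## 1 Introduction

Transfer learning for high-dimensional regression uses related source data to compensate for a small target sample (Li et al., 2022). Importance weighting does this one observation at a time, but it ordinarily requires a high-dimensional density ratio. Zhao et al. (2026) replace the ratio by a function of the source error density. Xing et al. (2026) develop this idea for quantile regression in their sample-level transfer learning method (SL-TL).

The errors are not observed, so both methods estimate their density from the residuals of a sparse pilot fit. For a $t$-Hölder density, Lemma 2 of Xing et al. (2026) bounds the uniform error of a B-spline estimator by a quantity of order

$$
(\log n/n)^{t/(2t+1)}+\Psi_n\, s\sqrt{\log p/n}\,(n/\log n)^{2/(2t+1)},\tag{1.1}
$$

where $\Psi_n$ is the largest absolute entry of the design. For $t>2$ this improves on the kernel bound of Zhao et al. (2026). However, the second term exceeds the first by a power of $n$ even when $s=1$, and it diverges when $t<3/2$. This leaves open how much of the cost of high dimension is really removed by passing to a one-dimensional density.

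Error distributions have been studied in several other settings. Efromovich (2005) matches an oracle that sees the errors in nonparametric regression. Mammen (1996) describes the bias of residual empirical processes in growing dimension, and El Karoui and Purdom (2018) correct residuals by deconvolution. Zou and Cui (2020) study a refitted kernel estimator in sparse linear models. For the noise variance, a lower bound of order $s\log p/n$ is known in the very sparse regime (Verzelen and Gassiat, 2018). To our knowledge, the minimax rates for the error density and the weights in sparse regression have not been determined.

A separate line of work shows that irregular errors allow very accurate estimation of the coefficients, though possibly not in polynomial time. Diakonikolas et al. (2025) and Compton and Schramm (2026) prove statistical query lower bounds when the errors have an atom. Our setting has bounded, continuous error densities, and our hardness result covers all polynomial-time algorithms. We make three contributions.

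1. We find the minimax rates for the density and for the weights, with no logarithmic gap. The B-spline plug-in estimator is optimal for $t\ge1$. Under a centered random design, the second term of (1.1) can be replaced by $(s\log p/n)^{(t\wedge2)/2}$.

2. For $t<1$, we construct an optimal estimator that uses the roughness of the density to improve the pilot. It does not need to know the design distribution.

3. For $t<1$, we prove that the plug-in exponent is optimal among polynomial-time estimators, assuming the hardness of continuous learning with errors. This holds even if the support of the coefficient vector is known.

Section 2 describes the model and the estimators, and Section 3 states the results. The proofs are in the Supplementary Material.

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum. The $L_q$ norm on an interval $J$ is $\|\cdot\|_{q,J}$, and $q'$ is the exponent conjugate to $q$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $z_\tau=\Phi^{-1}(\tau)$. Constants $c,C>0$ may change between lines and do not depend on $n,s,p$. All $O_p$ statements are uniform over the model, and $n$ is taken to be large.

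## 2 Methodology

### 2.1 Quantile regression model and importance weights

Fix one source domain. We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where

$$
Y=X^\top\beta+\varepsilon,\qquad \|\beta\|_0\le s,\qquad \mathbb P(\varepsilon\le0)=\tau .\tag{2.1}
$$

The error $\varepsilon$ is independent of $X$ and has density $f$.

Let $\beta^{(0)}$ be the target coefficient and let $A,M>0$ be fixed. SL-TL retains an observation when $-\tau A\le Y-X^\top\beta^{(0)}\le(1-\tau)A$ and $|X^\top(\beta-\beta^{(0)})|\le M$. A retained observation has $|\varepsilon|\le R:=A+M$ and receives the weight

$$
\omega(x,y)=1/\{Af(y-x^\top\beta)\}.
$$

The target decides which observations are retained, but the values of their weights depend only on the source. These values are our subject.

Put $J_k=[-R-k,R+k]$. For a fixed $q\in[2,\infty]$, we use the losses

$$
L^{\rm den}_q(\hat f)=\|\hat f-f\|_{q,J_0},\qquad
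L^{\rm wt}_q(\hat\omega)=\Big\{\mathbb E_X\|\hat\omega(X,\cdot)-\omega(X,\cdot)\|^2_{q,\,J_0+X^\top\beta}\Big\}^{1/2},
$$

where $\mathbb E_X$ averages over a fresh covariate. Below, $t$ and $B$ are the constants in Assumptions 1 and 2. Define

$$
\delta_n=\frac{s\log p}{n},\qquad
r_n=\begin{cases}n^{-t/(2t+1)},&q<\infty,\\(\log n/n)^{t/(2t+1)},&q=\infty.\end{cases}
$$

The rate $r_n$ is the one available when the errors are observed.

### 2.2 Plug-in estimation

Split the indices into three equal folds $\mathcal D_1,\mathcal D_2,\mathcal D_3$. On $\mathcal D_1$, compute a pilot $\tilde\beta$ such that, for a known constant $C_0$,

$$
\mathbb P\big(\|\tilde\beta-\beta\|_2\le C_0\delta_n^{1/2}\big)\to1\tag{2.2}
$$

uniformly over the model. The Lasso has this property under our assumptions (Section S1). A penalized quantile regression pilot may be used whenever it satisfies (2.2).

Let $K_j$ be the B-spline projection kernel of Giné and Nickl (2010), with spline order at least $t\vee2$ and resolution $2^{-j}\asymp r_n^{1/t}$. For $b\in\mathbb R^p$, define

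$$
\hat f_{b,l}(u)=\frac3n\sum_{i\in\mathcal D_l}K_j(u,Y_i-X_i^\top b),\qquad
\hat\omega_b(x,y)=\frac1{A\{\hat f_{b,3}(y-x^\top b)\vee B^{-1}\}} .
$$

The plug-in estimators are $\hat f_{\tilde\beta,3}$ and $\hat\omega_{\tilde\beta}$. Apart from the truncation at $B^{-1}$, this is the construction of Xing et al. (2026).

### 2.3 Minimum distance refinement for rough densities

The pilot error erases features of $f$ that are narrower than $\delta_n^{1/2}$. If those features are strong enough, however, they locate $\beta$ more precisely than the pilot does. We therefore search near the pilot for the coefficient whose fitted conditional density best agrees with fresh data.

For a bounded interval $J$, let $\mathcal U(J)$ be the set of functions $\varphi$ supported on $J$ with

$$
r_n\|\varphi\|_{q'}\le1,\qquad \delta_n^{1/2}\|\varphi\|_2\le1,\qquad \delta_n\|\varphi\|_\infty\le1 .
$$

Define the seminorm $N_J(g)=\sup_{\varphi\in\mathcal U(J)}\int\varphi g$. The first constraint controls the error of density estimation. The other two allow $e^{Cs\log p}$ comparisons to be made simultaneously.

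**Algorithm 1 (refined estimator).**

1. **Candidates.** Let $\mathcal N$ consist of the $s$-sparse vectors $b\in(n^{-2}\mathbb Z)^p$ with $\|b-\tilde\beta\|_2\le2C_0\delta_n^{1/2}$. If there are none, use $\mathcal N=\{\tilde\beta\}$. Put $F_b(x,y)=\hat f_{b,1}(y-x^\top b)$.

2. **Test functions.** For $b,b'\in\mathcal N$ and each $x$, put $J=J_3+x^\top b'$. Choose $\varphi_{b,b'}(x,\cdot)\in\mathcal U(J)$ with
$$
\int\varphi_{b,b'}(x,y)\,(F_b-F_{b'})(x,y)\,dy\ge N_J\big((F_b-F_{b'})(x,\cdot)\big)-1 .
$$

3. **Selection.** Let $\hat\beta$ minimize $D(F_b)$ over $b\in\mathcal N$, where
$$
D(F)=\max_{b,b'\in\mathcal N}\Big|\frac3n\sum_{i\in\mathcal D_2}\Big\{\int\varphi_{b,b'}(X_i,y)F(X_i,y)\,dy-\varphi_{b,b'}(X_i,Y_i)\Big\}\Big| .
$$

4. **Output.** Return $\hat f_{\hat\beta,3}$ and $\hat\omega_{\hat\beta}$.

Step 2 is made measurable by translating a fixed countable $L_2$-dense subset of $\mathcal U(J_3)$ and taking its first admissible element. Step 3 follows the minimum distance principle of Yatracos (1985). Goldenshluger (2009) uses dual test functions for $L_q$ losses, and Baraud et al. (2017) give general Hellinger bounds related to our case $q=2$.

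## 3 Theoretical Analysis

Write $t=k+\alpha$ with $k$ a nonnegative integer and $\alpha\in(0,1]$. The class $\mathcal H^t(B)$ consists of the functions on $\mathbb R$ whose derivatives of order $0,\dots,k$ are bounded by $B$, and whose $k$-th derivative is $\alpha$-Hölder with constant $B$. We fix $B$, sufficiently large in terms of $t,\tau$ and $R$.

**Assumption 1.** For every unit vector $a$, the variable $X^\top a$ has mean zero, has a density bounded by $B$, and satisfies $\mathbb E\exp\{(X^\top a)^2/B^2\}\le2$.

**Assumption 2.** The density $f$ belongs to $\mathcal H^t(B)$, is at least $1/B$ on $J_0$, and satisfies $\mathbb E\exp(\varepsilon^2/B^2)\le2$.

**Assumption 3.** We have $s\ge1$, $\delta_n\to0$ and $p\ge n^{c_0}$ for a constant $c_0\in(0,1/2)$.

Assumption 1 covers the Gaussian designs in Theorem 3 of Xing et al. (2026), as well as bounded designs such as the uniform law on a centered cube. Unlike those authors, we do not require $f$ to have a bounded derivative. Let $\mathcal P$ be the set of laws (2.1) satisfying Assumptions 1 and 2, and define

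$$
\theta=\begin{cases}
(t+1/q)/(2t+1),&0<t\le1/2,\\
t/2+(1-t)/q,&1/2\le t\le1,\\
t/2,&1\le t\le2,\\
1,&t\ge2.
\end{cases}
$$

### 3.1 When computation is unrestricted

We begin with the two upper bounds.

**Theorem 1.** *Under Assumptions 1–3, the plug-in estimators satisfy*
$$
L_q^{\rm den}(\hat f_{\tilde\beta,3})=O_p\big(r_n+\delta_n^{(t\wedge2)/2}\big),\qquad
L_q^{\rm wt}(\hat\omega_{\tilde\beta})=O_p\big(r_n+\delta_n^{(t\wedge1)/2}\big).
$$

The resolution level does not multiply the pilot error, as it does in (1.1). The reason is that, given the pilot, the residuals are an independent sample from a density as smooth as $f$. This uses the randomness of the design, which (1.1) does not require.

**Theorem 2.** *Under Assumptions 1–3 with $t<1$, the output of Algorithm 1 satisfies*
$$
L_q^{\rm den}(\hat f_{\hat\beta,3})+L_q^{\rm wt}(\hat\omega_{\hat\beta})=O_p(r_n+\delta_n^\theta).
$$

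The next result matches Theorem 1 for $t\ge1$ and Theorem 2 for $t<1$.

**Theorem 3.** *Suppose that Assumption 3 holds and $s\le p^{1/2-c_0}$. For every $t>0$, there is $c>0$ such that, for all large $n$,*
$$
\inf_{\hat f}\sup_{\mathcal P}\mathbb P\big\{L_q^{\rm den}(\hat f)\ge c(r_n+\delta_n^\theta)\big\}\ge\frac13,\qquad
\inf_{\hat\omega}\sup_{\mathcal P}\mathbb P\big\{L_q^{\rm wt}(\hat\omega)\ge c(r_n+\delta_n^{\theta\wedge1/2})\big\}\ge\frac13 .
$$
*Both bounds hold even if $X$ is known to be $N(0,I_p)$.*

In this regime, the density can therefore be estimated at the rate $r_n$ exactly when $\delta_n^\theta\lesssim r_n$. For $t=2$ and $q=\infty$, the condition is $s\log p\lesssim n^{3/5}(\log n)^{2/5}$. In comparison, (1.1) gives consistency only for $s$ up to about $n^{1/10}$. Smoothness beyond $t=2$ does not reduce the cost of dimension for the density, and smoothness beyond $t=1$ does not reduce it for the weights.

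**Remark 1.** The density condition in Assumption 1 cannot be dropped from Theorem 2. Take $\tau=1/2$, independent random signs as covariates, and
$$
f_\pm(u)\propto\phi(u)\{1\pm h^t\cos(2\pi u/h)\}.
$$
Compare $f_+$ and $\beta=0$ with $f_-$ and $\beta=(h/2,0,\dots,0)^\top$. The second conditional density is the exponential tilt of the first by $x_1h/2$, so the Kullback–Leibler divergence is $O(h^2)$. Taking $h=c/\sqrt n$ gives a lower bound of order $n^{-t/2}$ for the density. For $t<1/2$, $s=1$ and $p=n$, this exceeds $r_n+\delta_n^\theta$ by a power of $n$.

### 3.2 When computation is restricted to polynomial time

An estimator runs in polynomial time if it can be computed, and evaluated at any point, in time polynomial in $n$ and $p$. As usual for problems with continuous data, we disregard finite precision.

**Assumption 4 (continuous learning with errors).** Let $x_i\sim N(0,I_d)$ and $e_i\sim N(0,1/100)$, and let $w$ be uniform on the unit sphere, all independent. Consider polynomially many pairs $(x_i,z_i)$ generated in one of two ways:

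- in the planted case, $z_i=\sqrt d\,x_i^\top w+e_i \bmod 1$;
- in the null case, the $z_i$ are uniform on $[0,1)$, independently of each other and of the $x_i$.

No randomized algorithm running in time polynomial in $d$ distinguishes the two cases with advantage at least $1/4$ for all large $d$.

In the normalization of Bruna et al. (2021), the frequency here is $\sqrt{2\pi d}$ and the noise width is $\sqrt{2\pi}/10$. Their main theorem covers frequencies of at least $2\sqrt d$ and widths in $(0,1)$ whose ratio is polynomially bounded. It shows that an efficient distinguisher would give an efficient quantum algorithm for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors.

**Theorem 4.** *Suppose that Assumptions 3 and 4 hold and $t<1$. Let $s$ and $p$ be efficiently computable from $n$, with $n^{c_1}\le s\le p\le n^{1/c_1}$ for some $c_1>0$. For every $\eta>0$, no polynomial-time estimator satisfies*
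$$
\inf_{\mathcal P}\mathbb P\big(L\le n^{-\eta}\delta_n^{t/2}\big)\ge2/3\quad\text{for all large }n,
$$
*where $L$ is either $L_q^{\rm den}$ or $L_q^{\rm wt}$. This holds even if $X\sim N(0,I_p)$ and the support of $\beta$ is known.*

Table 1 collects the results under the conditions of Theorems 3 and 4.

**Table 1.** Exponent of $\delta_n$ in the optimal rate. The last two columns hold up to factors $n^{o(1)}$ and are attained by the plug-in estimators.

| Smoothness | Density, minimax | Weights, minimax | Density, polynomial time | Weights, polynomial time |
|---|---|---|---|---|
| $t\le1/2$ | $\frac{t+1/q}{2t+1}$ | $\frac{t+1/q}{2t+1}$ | $t/2$ | $t/2$ |
| $1/2\le t\le1$ | $\frac t2+\frac{1-t}q$ | $\frac t2+\frac{1-t}q$ | $t/2$ | $t/2$ |
| $1\le t\le2$ | $t/2$ | $1/2$ | $t/2$ | $1/2$ |
| $t\ge2$ | $1$ | $1/2$ | $1$ | $1/2$ |

The minimax and polynomial-time exponents differ exactly when $t<1$ for finite $q$, and when $t<1/2$ for $q=\infty$. For example, take $t=1/2$, $q=2$, $s=\lceil\sqrt n\rceil$ and $p=n^2$. The minimax rate for the weights is $n^{-1/4}\sqrt{\log n}$, almost what it would be with $\beta$ known. The best polynomial-time rate is $n^{-1/8+o(1)}$.

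# Supplementary Material

Sections S1–S4 prove Theorems 1–4 in order. We write $\delta=\delta_n$. Assumption 1 implies that $1/(12B^2)\le\mathbb E(X^\top a)^2\le B^2$ for every unit vector $a$.

## S1 Proof of Theorem 1

We first check (2.2) for the Lasso. The products $X_{ik}\varepsilon_i$ are sub-exponential. They are centered because $X$ is centered and independent of $\varepsilon$. Bernstein's inequality gives $\|n^{-1}\sum_{i\in\mathcal D_1}X_i\varepsilon_i\|_\infty\le C\sqrt{\log p/n}$ with probability tending to one.

Sub-Gaussian designs with well-conditioned covariance satisfy the restricted eigenvalue condition with probability tending to one when $n\ge Cs\log p$ (Rudelson and Zhou, 2013). On these two events, the Lasso with penalty a sufficiently large multiple of $\sqrt{\log p/n}$ has $\ell_2$ error at most $C_0\delta^{1/2}$ (Bickel et al., 2009).

**Lemma S1.** *Let $\hat g$ be the B-spline estimator based on $n/3$ independent observations with density $g\in\mathcal H^t(B)$. Then $\mathbb E\sup_{a\in\mathbb R}\|\hat g-g\|_{q,J_3+a}\le Cr_n$.*

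*Proof.* Put $h=2^{-j}$. The kernel $K_j$ is idempotent, reproduces polynomials of degree less than the spline order, and satisfies $|K_j(u,v)|\le Ch^{-1}e^{-c|u-v|/h}$ (Giné and Nickl, 2010). Taylor's formula gives $\|\mathbb E\hat g-g\|_\infty\le Ch^t\le Cr_n$.

Let $S=\hat g-\mathbb E\hat g$ and $\bar g(u)=\int h^{-1}e^{-c|u-v|/h}g(v)\,dv$. Both $\|\bar g\|_\infty$ and $\|\bar g\|_1$ are bounded. For $k\ge2$, we have $\int|K_j(u,v)|^kg(v)\,dv\le C^kh^{1-k}\bar g(u)$.

For independent centered $\xi_i$, Rosenthal's inequality in the form of Pinelis (1994) states that
$$
\mathbb E\Big|\sum\xi_i\Big|^k\le C^k\Big\{\Big(k\sum\mathbb E\xi_i^2\Big)^{k/2}+k^k\sum\mathbb E|\xi_i|^k\Big\}.
$$
Applying it to $S(u)$ and integrating over $u$ yields
$$
\mathbb E\|S\|_k^k\le C^k\big\{(k/(nh))^{k/2}+k^k(nh)^{1-k}\big\}.
$$
For $q<\infty$, take $k=q$ to obtain $\mathbb E\|S\|_q\le C(nh)^{-1/2}\le Cr_n$. For $q=\infty$, idempotence and Hölder's inequality give $\|S\|_\infty\le Ch^{-1/k}\|S\|_k$. Taking $k=\log n$ gives $\mathbb E\|S\|_\infty\le Cr_n$. ∎

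Define the translation modulus
$$
\mathfrak m(\Delta)=\sup_{|a|\le\Delta}\|f(\cdot+a)-f\|_{q,J_1}.
$$
Assumption 2 gives $\mathfrak m(\Delta)\le C\Delta^{t\wedge1}$.

**Lemma S2.** *For a fixed $b$ with $\Delta=\|b-\beta\|_2\le1$,*
$$
\mathbb E\sup_a\|\hat f_{b,l}-f\|_{q,J_3+a}\le C(r_n+\Delta^{t\wedge2}),\tag{S1.1}
$$
$$
\mathbb E\big\{L_q^{\rm den}(\hat f_{b,3})+L_q^{\rm wt}(\hat\omega_b)\big\}\le C\{r_n+\mathfrak m(\Delta)+\Delta\}.\tag{S1.2}
$$

*Proof.* Put $W=X^\top(\beta-b)$, so that $\mathbb EW=0$ and $\mathbb EW^2\le B^2\Delta^2$. The residuals have density $f_b=\mathbb Ef(\cdot-W)\in\mathcal H^t(B)$, and Lemma S1 applies to $\hat f_{b,l}-f_b$.

We have $\|f_b-f\|_\infty\le B\,\mathbb E|W|^{t\wedge2}$. For $t\le1$ this is the Hölder condition. For $t>1$ it follows from a first-order Taylor expansion and $\mathbb EW=0$. This proves (S1.1).

Next, for $\Delta>0$ and all $a\in\mathbb R$,
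$$
\|f(\cdot+a)-f\|_{q,J_0}\le(1+|a|/\Delta)\,\mathfrak m(\Delta)+C|a| .\tag{S1.3}
$$
For $|a|\le1$, divide the shift into $\lceil|a|/\Delta\rceil$ equal steps. For $|a|>1$, use the boundedness of $f$. Taking $a=-W$ and averaging gives the density bound in (S1.2).

For $u\in J_0$, the weight error at $(X,X^\top\beta+u)$ is at most $(B^2/A)|\hat f_{b,3}(u+W)-f(u)|$. With $W'$ an independent copy of $W$,
$$
\|\hat f_{b,3}(\cdot+W)-f\|_{q,J_0}\le\sup_a\|\hat f_{b,3}-f_b\|_{q,J_0+a}+\mathbb E_{W'}\|f(\cdot+W-W')-f\|_{q,J_0}.
$$
Take the root mean square over $W$, and apply Lemma S1 and (S1.3). When $\Delta=0$, the translation terms vanish. ∎

Theorem 1 follows by conditioning on $\mathcal D_1$ and applying Lemma S2 with $b=\tilde\beta$. ∎

## S2 Proof of Theorem 2

The seminorm $N_J$ increases with $J$, and it satisfies
$$
N_J(g(\cdot+a))=N_{J+a}(g),\qquad N_J(g)\le\|g\|_{q,J}/r_n .
$$
The next lemma gives a converse for Hölder functions.

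**Lemma S3.** *Let $t<1$. Suppose that $|g(u)-g(v)|\le2B|u-v|^t$ for all $u,v$, that $\|g\|_\infty\le C_1\delta^{t/2}$, and that $N_{J_1}(g)\le C_1$. Then $\|g\|_{q,J_1}\le C(r_n+\delta^\theta)$, where $C$ depends on $C_1$.*

*Proof.* Put $H=\|g\|_{\infty,J_1}$ and $Q=\|g\|_{q,J_1}$. We may assume that $0<H\le1$. There is an interval $I\subset J_1$ of length $\ell=(H/4B)^{1/t}$ on which $g$ has constant sign and $|g|\ge H/2$. Every bounded $\varphi$ supported on $J_1$ satisfies
$$
\int\varphi g\le C_1\max\{r_n\|\varphi\|_{q'},\ \delta^{1/2}\|\varphi\|_2,\ \delta\|\varphi\|_\infty\}.
$$

If $q=\infty$, take $\varphi=\pm\mathbf 1_I/\ell$. Since $H\le1$, either $Q\le Cr_n$ or $H^2\ell\le C\delta$.

If $q<\infty$, take $\varphi=\operatorname{sign}(g)\,|g/Q|^{q-1}\mathbf 1_{J_1}$. Then
$$
\int\varphi g=Q,\qquad\|\varphi\|_{q'}=1,\qquad\|\varphi\|_2^2\le(H/Q)^{q-2},\qquad\|\varphi\|_\infty=(H/Q)^{q-1}.
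$$
Hence either $Q\le Cr_n$ or $Q^q\le C\delta H^{q-2}$. Since $Q^q\ge(H/2)^q\ell$, the second alternative again gives $H^2\ell\le C\delta$.

Thus, for every $q$, the second alternative yields $H\le C(\delta^{t/(2t+1)}\wedge\delta^{t/2})$ and $Q\le C\delta^{1/q}H^{1-2/q}$. The result follows because, for $t<1$,
$$
\theta=\frac1q+\Big(1-\frac2q\Big)\Big(\frac t{2t+1}\vee\frac t2\Big).\qquad\blacksquare
$$

*Proof of Theorem 2.* Fix $\epsilon>0$. Constants below may depend on $\epsilon$, and the events used hold together with probability at least $1-\epsilon-o(1)$.

**Step 1: a good candidate.** Let $b_0$ be obtained by rounding $\beta$ to $(n^{-2}\mathbb Z)^p$. Then $\|b_0-\beta\|_2\le1/n$. On the event in (2.2), $b_0\in\mathcal N$, and every candidate lies within $3C_0\delta^{1/2}$ of $\beta$. By Assumption 3,
$$
\log|\mathcal N|\le s\log(Cpn^2)\le Cn\delta .
$$
Since $b_0$ is deterministic, (S1.1) and Markov's inequality give
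$$
\sup_a\|\hat f_{b_0,1}-f\|_{q,J_3+a}\le Cr_n\tag{S2.1}
$$
with probability at least $1-\epsilon$.

Let $F_*(x,y)=f(y-x^\top\beta)$. Condition on the first fold and on the covariates of the second. The summands in $D(F_*)$ are then independent and centered. They are bounded by $2/\delta$ and have variance at most $B/\delta$. Bernstein's inequality gives
$$
\mathbb P\{D(F_*)>z\}\le2|\mathcal N|^2\exp\Big\{-\frac{(n\delta/3)z^2}{2B+4z/3}\Big\},
$$
which tends to zero for a large constant $z$. By (S2.1),
$$
D(F_{b_0})\le D(F_*)+C+\frac{C}{nr_n}\sum_{i\in\mathcal D_2}|X_i^\top(b_0-\beta)|^t .
$$
The last term has expectation $O(n^{-t}/r_n)=o(1)$. Therefore $D(F_{\hat\beta})\le D(F_{b_0})\le C$.

**Step 2: many translates of the selected density are close to $f$.** Using the test function $\varphi_{\hat\beta,b_0}$ in both discrepancies gives
$$
\frac3n\sum_{i\in\mathcal D_2}N_{J_3}\Big(\hat f_{\hat\beta,1}\big(\cdot+X_i^\top(b_0-\hat\beta)\big)-\hat f_{b_0,1}\Big)\le D(F_{\hat\beta})+D(F_{b_0})+1 .
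$$
By (S2.1), replacing $\hat f_{b_0,1}$ by $f$ leaves this average below a constant $C_2/4$. Define the closed sets
$$
S_b=\{w\in\mathbb R:\ N_{J_3}(\hat f_{b,1}(\cdot+w)-f)\le C_2\}.
$$
At least three quarters of the values $X_i^\top(b_0-\hat\beta)$, $i\in\mathcal D_2$, lie in $S_{\hat\beta}$. The sets $S_b$ depend on the data only through the first fold. Hoeffding's inequality and a union bound therefore show that, except with probability $|\mathcal N|e^{-n/24}=o(1)$,
$$
\mathbb P_X\{X^\top(b_0-\hat\beta)\in S_{\hat\beta}\}\ge1/2 .\tag{S2.2}
$$

Suppose that $w,w+a\in S_{\hat\beta}$ and $|a|\le1$. Adding and subtracting $\hat f_{\hat\beta,1}(\cdot+w+a)$ gives
$$
N_{J_2}(f(\cdot+a)-f)\le2C_2 .\tag{S2.3}
$$

**Step 3: from many translations to all small translations.** We use a pigeonhole argument of Steinhaus type. Put $\Delta_0=\|\hat\beta-b_0\|_2\le C\delta^{1/2}$, and suppose first that $\Delta_0>0$.

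By (S2.2) and Chebyshev's inequality, the variable $X^\top(b_0-\hat\beta)/\Delta_0$ falls in
$$
T=(S_{\hat\beta}/\Delta_0)\cap[-2B,2B]
$$
with probability at least $1/4$. Its density is at most $B$, so $T$ has Lebesgue measure at least $1/(4B)$.

Fix an integer $k>4B(4B+2)$ and let $|a|\le1$. The sets $T+ia/k!$, $i=0,\dots,k$, lie in an interval of length $4B+2$, so two of them intersect. Hence $ia/k!\in T-T$ for some $1\le i\le k$. Apply (S2.3) to the shift $\Delta_0ia/k!$ and telescope over $k!/i$ steps. This gives
$$
N_{J_1}(f(\cdot+\Delta_0a)-f)\le2C_2\,k! .
$$
The function $f(\cdot+\Delta_0a)-f$ also meets the other conditions of Lemma S3. Thus $\mathfrak m(\Delta_0)\le C(r_n+\delta^\theta)$. The same bound is trivial when $\Delta_0=0$.

Finally, $\|\hat\beta-\beta\|_2\le\Delta_0+1/n$, and the extra shift costs at most $Cn^{-t}\le Cr_n$. Condition on the first two folds and apply (S1.2) with $b=\hat\beta$. Since $\theta\le1/2$, the theorem follows. ∎

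## S3 Proof of Theorem 3

Take $X\sim N(0,I_p)$. Let $Z\sim N(0,1)$ and write $G_vg=\mathbb Eg(\cdot-\sqrt vZ)$. We compare models in which $Y$ has the same marginal law. This device appears for Gaussian errors in Ingster et al. (2010) and Verzelen and Gassiat (2018), and for discrete errors in Diakonikolas et al. (2025). Put $v=a\delta$, where $a>0$ is a small constant.

**Step 1: a density whose quantile survives smoothing.** For $m\in\mathbb R$, put
$$
\pi_v(m)=\Big(\Phi(-m),\ \frac{\Phi(-m/\sqrt{1+v})-\Phi(-m)}{v}\Big).
$$
As $v\to0$, this tends to $\pi_0(m)=(\Phi(-m),m\phi(m)/2)$.

The points $\pi_0(\pm1)$ lie strictly on opposite sides of the horizontal axis. The points $\pi_0(\pm\mu)$ tend to $(0,0)$ and $(1,0)$ as $\mu\to\infty$. So, for a fixed large $\mu$, the point $(\tau,0)$ is interior to the convex hull of these four points. It remains in the hull when $\pi_0$ is replaced by $\pi_v$ with $v$ small.

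There is therefore a mixture $g$ of the densities $\phi(\cdot-m)$, $m\in\{\pm1,\pm\mu\}$, such that both $g$ and $G_vg$ give mass $\tau$ to $(-\infty,0]$.

Let $\psi\in\mathcal H^t(1)$ be smooth, even and supported on $[-R/4,R/4]$, with $\int\psi=0$ and $|\psi|\le g/2$. Both $\psi$ and $G_v\psi$ integrate to zero on $(-\infty,0]$. For either choice $f_1\in\{g,g+\psi\}$, the densities $f_1$ and $f_0=G_vf_1$ thus have $\tau$-quantile zero. They satisfy Assumption 2 because $B$ is large.

**Step 2: indistinguishability.** Let $P_0$ have coefficient zero and error density $f_0$. For $S\subset\{1,\dots,p\}$ with $|S|=s$, let $P_S$ have coefficient $\beta_S=\sqrt{v/s}\,\mathbf 1_S$ and error density $f_1$. The likelihood ratio for one observation is $\Lambda_S=f_1(y-x^\top\beta_S)/f_0(y)$.

The normal variables $X^\top\beta_S$ and $X^\top\beta_{S'}$ have correlation $\rho=|S\cap S'|/s\in[0,1]$. Expanding in Hermite polynomials and using $\rho^k\le\rho$ for $k\ge1$ gives
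$$
\mathbb E_0\Lambda_S\Lambda_{S'}\le1+\rho\kappa,\qquad
\kappa=\int\frac{\operatorname{Var}f_1(y-\sqrt vZ)}{f_0(y)}\,dy .
$$
Since $f_0\ge G_vg/2$,
$$
\kappa\le4\int\frac{\operatorname{Var}g(y-\sqrt vZ)}{G_vg(y)}\,dy+4\int\frac{\operatorname{Var}\psi(y-\sqrt vZ)}{G_vg(y)}\,dy .
$$

When $g$ is a single normal density of variance one, the first integral equals $v$ by direct calculation. By joint convexity of the $\chi^2$ divergence, it is at most $v$ for our mixture.

The numerator of the second integral is at most $G_v(\psi^2)$. By the Gaussian Poincaré inequality, it is also at most $vG_v(\psi'^2)$. Moreover $G_vg(y)\ge ce^{-y^2}$, so $G_v(1/G_vg)$ is bounded on $[-R,R]$ for $v\le1/8$. Fubini's theorem now gives
$$
\kappa\le4v+C\big(\|\psi\|_2^2\wedge v\|\psi'\|_2^2\big).\tag{S3.1}
$$

In Step 3 we arrange that $\kappa\le c_0\delta$. Let $\bar P$ be the uniform mixture of the laws $P_S^{\otimes n}$, and let $S,S'$ be independent and uniform. The moment generating function of $|S\cap S'|$ is at most that of a binomial variable with parameters $(s,s/p)$ (Hoeffding, 1963). Hence
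$$
1+\chi^2(\bar P,P_0^{\otimes n})\le\mathbb E\,p^{c_0|S\cap S'|}\le\exp(s^2p^{c_0-1})\le\exp(p^{-c_0}).
$$
The total variation distance between $\bar P$ and $P_0^{\otimes n}$ therefore tends to zero.

**Step 3: separation.** Put $I=[-R/2,R/2]$ and define the seminorms
$$
Q_1(f)=\|f-G_vf\|_{q,I},\qquad
Q_2(f)=\Big\{\mathbb E\big[\|f(\cdot-\sqrt vZ)-G_vf\|^2_{q,I}\,\mathbf 1(|Z|\le1)\big]\Big\}^{1/2}.
$$
For any estimate, its density losses under $P_0$ and $P_S$ sum to at least $Q_1(f_1)$. Its weight losses sum to at least $Q_2(f_1)/(AB^2)$, because both loss windows contain $I$ when $|X^\top\beta_S|\le\sqrt v$.

For each $i$, one of the two choices of $f_1$ has $Q_i(f_1)\ge Q_i(\psi)/2$. By Step 2, every estimator then has loss at least $cQ_i(\psi)$ with probability at least $1/2-o(1)$ under one of these laws. It remains to choose $\psi$.

Fix a smooth even function $\zeta$ supported on $[-1,1]$, with $\int\zeta=0$ and $\zeta(0)=\|\zeta\|_\infty=1$.

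*An oscillating perturbation, for $t\le2$.* Put
$$
h=\frac{\sqrt v}8\wedge\delta^{1/(2t+1)},\qquad
\ell=\frac R8\wedge\frac{\delta}{h^{2t}},\qquad
\psi(u)=ah^t\sum_{k\in\mathbb Z,\ |k|\le\ell/(2h)}\zeta(u/h-2k).
$$
We have $\ell\ge h$, and the number of bumps lies between $\ell/(2h)$ and $2\ell/h$. Thus $\psi$ meets the conditions of Step 1 for small $a$, and $\|\psi\|_2^2\le4a^2h^{2t}\ell\le4a^2\delta$. By (S3.1), $\kappa\le c_0\delta$ for small $a$.

The compactly supported antiderivative of $\psi$ is bounded by $2ah^{t+1}$. Integration by parts gives
$$
\|G_v\psi\|_\infty\le2ah^{t+1}/\sqrt v\le ah^t/4 .
$$
On the other hand, $\psi\ge ah^t/2$ on a set of measure at least $c\ell$. This set stays inside $I$ under shifts of size at most $\sqrt v$. Therefore
$$
Q_1(\psi)\wedge Q_2(\psi)\ge ch^t\ell^{1/q}.
$$
The right side has order $\delta^\theta$ in each of the three cases:

- for $t\le1/2$, we have $h\asymp\ell\asymp\delta^{1/(2t+1)}$;
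- for $1/2\le t\le1$, we have $h\asymp\delta^{1/2}$ and $\ell\asymp\delta^{1-t}$;
- for $1\le t\le2$, we have $h\asymp\delta^{1/2}$ and $\ell\asymp1$.

*A fixed perturbation, for every $t$.* Take $\psi(u)=a\zeta(4u/R)$. For small $a$, it meets the conditions of Step 1, and (S3.1) gives $\kappa\le Cv\le c_0\delta$. Taylor's formula gives
$$
Q_1(\psi)=v\|\psi''\|_q/2+O(v^2),\qquad Q_2(\psi)\ge c\sqrt v\,\|\psi'\|_q-O(v).
$$
This yields a lower bound of order $\delta$ for the density and of order $\delta^{1/2}$ for the weights.

**Step 4: the term $r_n$.** Set $\beta=0$ and $h=r_n^{1/t}$. We use the usual construction (Tsybakov, 2009, Chapter 2). Place $m\asymp1/h$ disjoint translates of $ah^t\zeta(\cdot/h)$ in $(0,R)$, and add subsets of them to $\phi(\cdot+z_\tau)$. This preserves the quantile constraint.

For $q=\infty$, use single bumps. The Kullback–Leibler divergences of the samples are then at most $Ca^2\log n$, while $\log m\asymp\log n$. For $q<\infty$, use a Varshamov–Gilbert family of $e^{cm}$ subsets, for which the divergences are at most $Ca^2m$. In both cases the densities are $cr_n$-separated. For small $a$, Fano's inequality gives the bound for the density, with probability at least $1/2$.

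For the weights, let $\bar\omega$ be $\hat\omega$ clipped to $[1/(AB),B/A]$. Whenever $y-x^\top\beta\in J_0$,
$$
\big|1/\{A\bar\omega(x,y)\}-f(y-x^\top\beta)\big|\le AB^2|\hat\omega(x,y)-\omega(x,y)|.\tag{S3.2}
$$
When $\beta=0$, the density estimator $\mathbb E_X[1/\{A\bar\omega(X,\cdot)\}]$ therefore has loss at most $AB^2L_q^{\rm wt}(\hat\omega)$. So the same lower bound applies to the weights.

Taking the largest of the bounds in Steps 3 and 4 proves the theorem. ∎

## S4 Proof of Theorem 4

Suppose that such an estimator exists. Fix an integer $k>\max(1/\eta,1/c_1)$. Given $d$, put
$$
n=d^k,\qquad m=3n,\qquad\sigma^2=\frac1{10m},\qquad h=\sigma\sqrt{\frac s{2d}} .
$$
Then $d<s\le n$, $h\le d^{-1/2}$ and $h^t\asymp\{\delta/(d\log p)\}^{t/2}$. Since $t<1$,
$$
h+n^{-\eta}\delta^{t/2}=o(h^t/\log n).\tag{S4.1}
$$
We turn $m$ pairs $(x_i,z_i)$ from Assumption 4 into a regression sample. On the exceptional events below, which have total probability $o(1)$, the algorithm answers arbitrarily. Distributional statements hold up to total variation $o(1)$.

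**Step 1: a Gaussian secret.** Draw $T\sim\chi^2_s$. With probability tending to one, $T\ge s/2$, and we put $\gamma=(2dT/s-d)^{1/2}$. Extend each $x_i$ to $\bar x_i\in\mathbb R^s$ with independent standard normal coordinates. Draw a uniformly random orthogonal matrix $O$, and set
$$
X_i=O\bar x_i,\qquad Z_i=z_i+\gamma\bar x_{i,d+1}\bmod1 .
$$

In the planted case, let $W=hO(\sqrt d\,w^\top,\gamma,0,\dots,0)^\top$. Its direction is uniform and independent of its length, and $\|W\|_2^2=\sigma^2T$. Hence $W\sim N(0,\sigma^2I_s)$. Given $(O,T,w)$, the $X_i$ are standard normal, so $W$ is independent of the $X_i$ and $e_i$. Moreover,
$$
Z_i=X_i^\top W/h+e_i\bmod1 .
$$
In the null case, the $Z_i$ are independent uniform variables, independent of the $X_i$.

**Step 2: hiding the secret in a regression coefficient.** This step adapts the Gaussian decomposition used for learning with errors under leakage (Brakerski and Döttling, 2020; Kim et al., 2023).

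Let $\mathbf X$ have rows $X_i^\top$. Independently draw $\beta'\sim N(0,I_s/m)$ and $\xi'\sim N(0,I_m)$, and put $\mathbf Y=\mathbf X\beta'+\xi'$. Given $(\mathbf X,\mathbf Y)$, the vector $\beta'$ has law $N(\mu,V)$, where
$$
V=(mI_s+\mathbf X^\top\mathbf X)^{-1},\qquad\mu=V\mathbf X^\top\mathbf Y .
$$
With probability tending to one, $\|\mathbf X\|_{\rm op}\le3\sqrt m$, so $V-\sigma^2I_s$ is positive semidefinite. Draw $W'\sim N(\mu,V-\sigma^2I_s)$ with fresh randomness, and compute
$$
\Theta_i=(Y_i-X_i^\top W')/h-Z_i\bmod1 .
$$

In the planted case, define $\beta=W+W'$, which the algorithm does not know. Since $W$ is independent of $(\mathbf X,\mathbf Y,W')$, the law of $\beta$ given $(\mathbf X,\mathbf Y)$ is $N(\mu,V)$. Hence $(\mathbf X,\mathbf Y,\beta)$ has the same law as $(\mathbf X,\mathbf Y,\beta')$, and it is independent of the $e_i$. In particular, the variables $\xi_i=Y_i-X_i^\top\beta$ are independent standard normals, independent of $(\mathbf X,\beta)$ and of the $e_i$. We also have
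$$
\Theta_i=\xi_i/h-e_i\bmod1 .
$$

In the null case, define $\beta=\beta'$. The $\Theta_i$ are then independent and uniform, and independent of $(\mathbf X,\mathbf Y,\beta)$.

**Step 3: thinning.** Choose a phase $\vartheta$ such that
$$
\int\{\mathbf 1(u\le z_\tau)-\tau\}\,\phi(u)\cos(2\pi u/h+\vartheta)\,du=0 .\tag{S4.2}
$$
The left side is a linear combination of $\cos\vartheta$ and $\sin\vartheta$, so such a phase exists and can be computed.

Following the rejection sampling idea of Bruna et al. (2021), retain observation $i$ with probability $\{1+h^t\cos(2\pi\Theta_i+\vartheta)\}/2$. With probability tending to one, at least $n$ observations are retained. Keep the first $n$, subtract $z_\tau$ from their responses, and append $p-s$ independent standard normal covariates. Extend $\beta$ by zeros.

Given $\beta$, the result is an independent sample from a linear model with standard normal design. In the null case the error density is $f_0=\phi(\cdot+z_\tau)$. In the planted case, retention depends only on $(\xi_i,e_i)$, so the error remains independent of the covariates. Its density is
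$$
f_1(u)=c_h\,\phi(u+z_\tau)\big[1+\lambda h^t\cos\{2\pi(u+z_\tau)/h+\vartheta\}\big],
$$
where $\lambda=\mathbb E\cos(2\pi e_1)=e^{-\pi^2/50}$ and $c_h\to1$.

By (S4.2), $f_1$ has $\tau$-quantile zero. The function $h^t\cos(2\pi u/h)$ has $t$-Hölder constant at most $2\pi$. Thus both laws belong to $\mathcal P$.

**Step 4: the test.** Run the estimator on this sample. If it estimates the density, call its output $F$ and put $u_0=0$. If it estimates the weights, draw a fresh $X'\sim N(0,I_p)$ and put $F=1/\{A\bar\omega(X',\cdot)\}$, with $\bar\omega$ as in (S3.2). In that case put $u_0=X'^\top\beta$, which is $o_p(1)$ because $\mathbb E\|\beta\|_2^2=s/m\to0$.

Draw $U$ uniformly from $[-R/4,R/4]$, and answer "planted" if
$$
|F(U+h/2)-F(U)|>h^t/\log n .
$$

Let $f\in\{f_0,f_1\}$ be the true error density, and consider the event that the estimator meets its guarantee. By (S3.2), (S4.1) and Markov's inequality, $F$ then differs from $f(\cdot-u_0)$ by $o_p(h^t/\log n)$ at both evaluation points.

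The increment of $f_0$ over a step $h/2$ is $O(h)$. The increment of $f_1$ from $u=U-u_0$ is
$$
-2c_h\lambda h^t\phi(u+z_\tau)\cos\{2\pi(u+z_\tau)/h+\vartheta\}+O(h).
$$
Since $U$ is uniform and independent of $u_0$, the absolute value of this increment exceeds $2h^t/\log n$ with probability tending to one.

The answer is therefore correct with probability at least $2/3-o(1)$ in each case. Every step runs in time polynomial in $d$, and the advantage is at least $1/3-o(1)$. This contradicts Assumption 4. The support of $\beta$ is always $\{1,\dots,s\}$, so the argument also applies when the support is revealed. ∎
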